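# The Limits of the Universal Approximation Theorem for Neural Networks on Degenerate Hypercomplex Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a non-degenerate hypercomplex algebra, networks with one hidden layer and a suitable split activation function are universal approximators on every compact set. This paper asks how far this theorem extends to degenerate algebras when the compact set is taken into account. We attach to each multiplication table an integer $r$, its order of degeneracy. The theorem holds on all compact sets exactly when $r=0$. If $r\le1$, it holds on a compact set exactly when it holds on each pair of its points. If $r\ge2$ and the table is rational, no algorithm decides whether it holds on a given rational polyhedron, already with two inputs. With three or more inputs, the problem is $\Pi^0_2$-complete. Moreover, for $r\ge2$, three or more inputs, and any computable $F$, there is a polyhedron on which the theorem holds but one locally constant function needs more than $F(k)$ ReLU or logistic neurons to reach accuracy $1/k$, for all large $k$. The case $r\ge2$ includes a commutative and associative algebra of dimension three and asymptotically almost all signed multiplication tables.

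## 1 Introduction

Hypercomplex-valued neural networks treat a multidimensional signal as a single element of an algebra. Their approximation theory descends from Cybenko's theorem for real networks [5], which was carried over to the quaternions by Arena et al. [2] and to Clifford algebras by Buchholz and Sommer [4].

Vital, Vieira, and Valle [15] brought these results under one hypothesis, called non-degeneracy: the matrices that describe the components of the product must all be invertible. The proof appeared in [14], together with an extension to algebras without identity. The tensorial treatment in [12] uses the same hypothesis. For degenerate algebras, the literature known to us gives examples of failure [4,14] but no criterion.

Data seldom fill an open set, so failure on a cube does not settle the matter. One may hope to replace non-degeneracy by a condition that involves both the algebra and the compact set of inputs. This work determines for which algebras that can be done effectively. For networks with one hidden layer and a split activation function, the answer depends on an integer $r$ computed from the multiplication table.

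- If $r\le1$, a condition from linear algebra is necessary and sufficient. It holds on every compact set exactly when $r=0$. On polyhedra that satisfy it, Lipschitz functions need only polynomially many ReLU or logistic neurons (Theorem 4).
- If $r\ge2$, the table is rational, and there are at least two inputs, universality on rational polyhedra is undecidable (Theorem 5).
- If $r\ge2$ and there are at least three inputs, no computable function bounds the number of ReLU or logistic neurons needed on all polyhedra where universality holds, even for locally constant targets (Theorem 6). The weights are unrestricted.

The last two items are the main results. They apply to every algebra with $r\ge2$ under the stated restrictions, so the first item is as far as an effective extension can go.

Section 2 fixes the notation, and Section 3 collects the earlier results that we use. Section 4 introduces the order of degeneracy and treats the case $r\le1$. Section 5 proves the lower bounds, and Section 6 closes the paper with some remarks.

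## 2 A Short Review of Hypercomplex Algebras and Networks

A hypercomplex algebra $\mathbb H$ is a real vector space with a fixed basis $\mathbf i_0=1,\mathbf i_1,\dots,\mathbf i_n$ and a bilinear product for which $1$ is a two-sided identity. The product need not be associative or commutative. We write
$$yx=\sum_{j=0}^nB_j(y,x)\,\mathbf i_j ,$$
where the $B_j$ are real bilinear forms, identified with their matrices. The algebra is *non-degenerate* if all $B_j$ are invertible [15]. Its table is *rational* if all $B_j$ have rational entries. We give $\mathbb H$ the inner product that makes the basis orthonormal.

A function $\psi:\mathbb R\to\mathbb R$ defines the split activation $\psi_{\mathbb H}$, which applies $\psi$ to each component. A hypercomplex-valued multilayer perceptron ($\mathbb H$MLP) with $N$ inputs and $M$ neurons is
$$\mathcal N(\mathbf x)=\sum_{i=1}^M\alpha_i\,\psi_{\mathbb H}\Big(\sum_{k=1}^Ny_{ik}x_k+\theta_i\Big)
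=\sum_{i=1}^M\sum_{j=0}^n\psi\Big(\sum_{k=1}^NB_j(y_{ik},x_k)+\theta_{ij}\Big)\,\alpha_i\mathbf i_j. \tag{1}$$
Here $\alpha_i,y_{ik},\theta_i\in\mathbb H$, and $\theta_{ij}$ is the $j$th component of $\theta_i$.

Throughout, $\psi$ is *admissible*, meaning that it satisfies the hypotheses of [15]: it is continuous, it is discriminatory in the sense of [5], and it tends to $0$ at $-\infty$. The ReLU and the logistic function $1/(1+e^{-x})$ are admissible.

We call a compact set $K\subset\mathbb H^N$ *universal* if the networks (1) are uniformly dense in $\mathcal C(K,\mathbb H)$. A *polyhedron* is a finite union of compact convex polytopes. It is *rational* if their vertices are rational, and it is then presented by the lists of vertices.

## 3 Some Results from the Literature

### 3.1 Real- and hypercomplex-valued networks

**Theorem 1 (Cybenko [5]).** *If $\psi$ is continuous and discriminatory, the real networks $\sum_i a_i\psi(\ell_i(x)+\theta_i)$, with $\ell_i$ linear, are dense in $\mathcal C(K,\mathbb R)$ for every compact subset $K$ of a Euclidean space.*

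**Theorem 2 (Vital, Vieira, and Valle [14,15]).** *If $\mathbb H$ is non-degenerate, every compact subset of $\mathbb H^N$ is universal.*

Arbitrarily slow approximation by networks is known when the target may be an arbitrary continuous function [1]. In Theorem 6, the target is constant on each of finitely many polytopes, and the slowness comes from the algebra.

### 3.2 Sums of two subalgebras

Marshall and O'Farrell [10] used ergodic theory to describe the measures that annihilate a sum of two algebras of continuous functions, such as the functions $g_1(s)+g_2(t)$. See [7] for this subject and for the classical use of alternating sums as obstructions. Lemma 3 below is an elementary instance of their point of view.

### 3.3 Mortality of Turing machines

A configuration of a Turing machine consists of a state, a head position, and an arbitrary two-way infinite tape. The machine is *mortal* if no configuration has an infinite run.

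**Theorem 3 (Hooper [6]; see also [8]).** *An algorithm assigns to each program $u$ and input $m$ a Turing machine $\mathcal M(u,m)$ that is mortal if and only if $u$ halts on $m$.*

We may assume that the tape alphabet is $\{0,1\}$. To see this, code the symbols by a surjection from binary blocks of a fixed length, and let the new machine read a block, overwrite it, and move by one block. Every binary tape splits into blocks. From any state, the new machine halts or begins such a step within bounded time, so mortality is unaffected.

The simulation of machines by piecewise affine maps is due to Moore [11] and to Koiran, Cosnard, and Garzon [9]. Blondel et al. [3] combined it with Theorem 3 and a scale coordinate to prove that stability problems are undecidable. We use these ideas in Section 5.

From [13] we take two standard facts. The set of programs that halt on all inputs is $\Pi^0_2$-complete. Also, by Kleene's recursion theorem, for each partial computable $\Psi$ there is a program $u$ that computes $m\mapsto\Psi(u,m)$.

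## 4 Universal Approximation on Degenerate Algebras

### 4.1 The order of degeneracy

For $j=0,\dots,n$, define the subspaces
$$Z_j=\{x\in\mathbb H: B_j(y,x)=0\text{ for all }y\},\qquad E_j=\{\alpha\,\mathbf i_j:\alpha\in\mathbb H\},$$
and let $\pi_j:\mathbb H^N\to(\mathbb H/Z_j)^N$ be the quotient map. The $j$th component of a neuron depends only on $\pi_j(\mathbf x)$, and it contributes only vectors of $E_j$ to the output. Note that $E_0=\mathbb H$.

The first lemma adapts the proof of Theorem 2.

**Lemma 1.** *For compact $K\subset\mathbb H^N$, the closure of the networks (1) is the closed span of the functions $(g\circ\pi_j)\,v$, where $0\le j\le n$, $v\in E_j$, and $g\in\mathcal C(\pi_jK,\mathbb R)$. In particular, universality does not depend on the admissible function $\psi$.*

*Proof.* By (1), every network lies in this span. Conversely, the functionals $B_j(y,\cdot)$ are exactly those that vanish on $Z_j$. So, for each linear functional $\ell$ on $(\mathbb H/Z_j)^N$, we can write $\ell(\pi_j\mathbf x)=\sum_kB_j(y_k,x_k)$.

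Let $v=\alpha\mathbf i_j$. Take one neuron with weights $y_k$ and $\alpha$, fix the $j$th component $\theta$ of its bias, and send the other components to $-\infty$. The neuron converges uniformly on $K$ to $\psi(\ell(\pi_j\mathbf x)+\theta)\,v$. Theorem 1 completes the proof. ∎

**Definition 1 (Order of degeneracy).** For a finite set $W\subset\mathbb H\setminus\{0\}$, put
$$E(W)=\sum_{j:\;Z_j\cap W=\emptyset}E_j .$$
The set $W$ is *blind* if $E(W)\neq\mathbb H$. The *order of degeneracy* $r(\mathbb H)$ is the largest cardinality of a blind set that is minimal under inclusion. It is $0$ if no blind set exists.

The empty set is not blind. If $W$ is a minimal blind set, then each $w\in W$ has an index $j$ with $Z_j\cap W=\{w\}$. Hence $r(\mathbb H)$ is at most the number of singular matrices $B_j$. Blindness depends only on which $Z_j$ contain each vector, so finitely many rank computations give $r(\mathbb H)$.

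**Example 1.** If $B_0$ is invertible, then $r(\mathbb H)=0$, because $Z_0=0$ and $E_0=\mathbb H$. This covers the non-degenerate algebras. It also covers the algebra with $\mathbf i_\alpha\mathbf i_\beta=-\delta_{\alpha\beta}$ for $\alpha,\beta\ge1$, which is degenerate for $n\ge2$.

**Example 2.** In dimension two, $B_1$ is always invertible, so $r(\mathbb H)\le1$.

**Example 3.** Consider a Clifford algebra with a null generator, or the dual quaternions, in the usual basis. Let $\mathcal I$ be the ideal spanned by the basis elements that contain a null factor. Then $Z_0=\mathcal I$, so every blind set meets $\mathcal I$. If $w\in\mathcal I\setminus Z_j$, then $\mathbf i_j\in\mathcal I$ and hence $E_j\subseteq\mathcal I$. Thus each nonzero $w\in\mathcal I$ forms a blind set by itself, and $r(\mathbb H)=1$.

**Example 4.** Let $n=2$, with
$$\mathbf i_1^2=\mathbf i_2^2=1,\qquad \mathbf i_1\mathbf i_2=\mathbf i_2\mathbf i_1=-1-\mathbf i_1-\mathbf i_2 .$$
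This algebra is commutative and associative, being the quotient of the Klein four-group algebra by the ideal spanned by $1+\mathbf i+\mathbf j+\mathbf k$. Its matrices are
$$B_0=\begin{bmatrix}1&0&0\\0&1&-1\\0&-1&1\end{bmatrix},\quad
B_1=\begin{bmatrix}0&1&0\\1&0&-1\\0&-1&0\end{bmatrix},\quad
B_2=\begin{bmatrix}0&0&1\\0&0&-1\\1&-1&0\end{bmatrix}.$$
The spaces $Z_j$ are the lines spanned by $\mathbf i_1+\mathbf i_2$, $1+\mathbf i_2$, and $1+\mathbf i_1$. Every $E_j$ equals $\mathbb H$. A set is therefore blind exactly when it meets all three lines, so $r(\mathbb H)=3$.

The familiar algebras have *signed tables*, in which $\mathbf i_\alpha\mathbf i_\beta=\pm\mathbf i_{\gamma(\alpha,\beta)}$ for $1\le\alpha,\beta\le n$. Among all such tables, order at least two is typical.

**Proposition 1.** *Choose the indices $\gamma(\alpha,\beta)$ independently and uniformly in $\{0,\dots,n\}$, and choose the signs arbitrarily. Then $r(\mathbb H)\ge2$ with probability $1-e^{-\Omega(n)}$.*

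*Proof.* The rows $\alpha\notin\{0,j\}$ of $B_j$ vanish independently, each with probability $(1-\frac1{n+1})^n\ge1/e$. So, with probability $1-e^{-\Omega(n)}$, every $Z_j$ is nonzero. One nonzero vector from each $Z_j$ then gives a blind set.

It remains to exclude blind singletons. Let $n$ be large, and fix $\beta\ge1$ and $k\ge0$. Call $j\ge1$ *useful* if $\gamma(\alpha,j)=k$ for some $\alpha>n/2$; in that case $\mathbf i_k\in E_j$. These events are independent and have probability above $1/3$. Thus at least $n/4$ indices are useful, with probability $1-e^{-\Omega(n)}$.

Condition on such an outcome of the rows $\alpha>n/2$ of the table. For each $1\le\alpha\le n/2$, independently and with probability at least $1/20$, the index $j=\gamma(\alpha,\beta)$ is useful, differs from $\alpha$, and occurs only once in row $\alpha$. Then $B_j(\mathbf i_\alpha,w)$ is, up to sign, the $\beta$th component of $w$. Hence $\mathbf i_k\in E(\{w\})$ for every $w$ whose $\beta$th component is nonzero.

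A union bound over $(\beta,k)$ shows that, with probability $1-e^{-\Omega(n)}$, no non-real $w$ forms a blind singleton. A nonzero real $w$ lies outside $Z_0$, so it does not form one either. ∎

### 4.2 Algebras of order at most one

For a compact set $K$, let $J(K)$ be the set of indices $j$ such that $\pi_j$ is injective on $K$.

**Theorem 4.** *Let $N\ge1$.*

*(a) If $r(\mathbb H)=0$, every compact subset of $\mathbb H^N$ is universal. If $r(\mathbb H)\ge1$, no compact set with nonempty interior is universal.*

*(b) If $r(\mathbb H)\le1$, the following are equivalent for a compact set $K\subset\mathbb H^N$:*

- *(i) $K$ is universal;*
- *(ii) every two-point subset of $K$ is universal;*
- *(iii) $\sum_{j\in J(K)}E_j=\mathbb H$.*

*(c) Let $r(\mathbb H)\le1$. For a fixed rational table, universality of rational polyhedra is decidable in polynomial time. On a universal polyhedron, each Lipschitz function is approximated within $1/k$ by a ReLU or logistic $\mathbb H$MLP whose number of neurons is polynomial in $k$.*

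*Proof.* For every algebra, (iii) implies (i) by Lemma 1, and (i) implies (ii) by restriction.

Suppose that (iii) fails. For each $j\notin J(K)$, choose distinct $\mathbf x^j,\mathbf y^j\in K$ with the same image under $\pi_j$. Let $V_j\subseteq Z_j$ be the span of the $N$ entries of $\mathbf x^j-\mathbf y^j$. A real vector space is not a finite union of proper subspaces. So some nonzero $w_j\in V_j$ lies only in those $Z_l$ that contain all of $V_j$. The vectors $w_j$ form a blind set. This is impossible if $r(\mathbb H)=0$, which proves the first assertion of (a).

If $r(\mathbb H)=1$, some singleton $\{w_j\}$ is blind. Take $v\ne0$ orthogonal to $E(\{w_j\})$. For each $l$, either $v\perp E_l$ or $\pi_l\mathbf x^j=\pi_l\mathbf y^j$. By (1), every network satisfies $\langle\mathcal N(\mathbf x^j),v\rangle=\langle\mathcal N(\mathbf y^j),v\rangle$. So (ii) fails, and (b) follows.

For the second assertion of (a), let $\{w_1,\dots,w_r\}$ be blind and let $v\neq0$ be orthogonal to $E(\{w_1,\dots,w_r\})$. Take an interior point of $K$ and add $\sum_a\omega_ac_aw_a$ to its first entry, where $\omega\in\{0,1\}^r$. For suitable small $c_a>0$, this gives $2^r$ distinct points of $K$. Each term of (1) is orthogonal to $v$ or independent of some $\omega_a$. Hence the sum of $(-1)^{\sum_a\omega_a}\langle\mathcal N,v\rangle$ over these points vanishes for every network, and $K$ is not universal.

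We turn to (c). Injectivity of $\pi_j$ is tested by linear programming: for each pair of polytopes, equal or not, maximize each coordinate of $\pm(\mathbf x-\mathbf y)$ subject to $\pi_j\mathbf x=\pi_j\mathbf y$. This decides (iii).

If (iii) holds, expand the target in a basis of $\mathbb H$ drawn from the spaces $E_j$ with $j\in J(K)$. The inverse of $\pi_j|_K$ is continuous and piecewise affine on a polyhedron, so it is Lipschitz. Each coefficient of the target is therefore $g\circ\pi_j$, where $g$ extends to a periodic Lipschitz function.

By Jackson's theorem, $g$ is within $O(1/k)$ of a trigonometric polynomial whose degree and coefficients are polynomially bounded in $k$. Each term is a Lipschitz function of one linear form. It is approximated to inverse polynomial accuracy by polynomially many ReLUs, through interpolation, or by polynomially many steep logistic steps. Finally, the proof of Lemma 1 replaces each real neuron by one hypercomplex neuron. ∎

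## 5 Lower Bounds for Algebras of Order at Least Two

In this section, $r=r(\mathbb H)\ge2$. We first encode a piecewise linear map in a polyhedron of $\mathbb H^N$. We then let that map run Turing machines.

### 5.1 From linear systems to polyhedra

Let $P=\{h(x,y,1):0\le x,y,h\le1\}\subset\mathbb R^3$, and let $P^1$ be the top face of this pyramid. The *height* of $p\in P$ is $p_3$.

**Definition 2 (Linear system).** A *linear system* with base $P_*\in\{P,P^1\}$ is a finite directed graph, on a vertex set $Q$, without loops or parallel edges. Each edge $e$ carries:

- a rational polytope $P_e\subseteq P_*$;
- a rational matrix $A_e$ with last row $(0,0,c_e)$, where $c_e>0$, such that $A_eP_e\subseteq P_*$;
- a label $\chi_e\in\{-1,0,1\}$, which is $0$ whenever $0\in P_e$.

The polytopes of distinct edges leaving the same vertex may have only the origin in common.

The system defines a partial map $T$ on $X=Q\times(P_*\setminus\{0\})$, by $T(q,p)=(q',A_ep)$ when $e=(q,q')$ and $p\in P_e$. We call the system *transient* if the height tends to $0$ along every infinite orbit.

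Loops and parallel edges can be removed by subdividing every edge, with the second half carrying $P_*$, the identity matrix, and the label $0$. We do this tacitly in the constructions below. Each edge described there then counts as two steps.

In the next lemma, $e$ ranges over the edges and also over the pairs $(q,q)$. To each such pair we assign $P_e=P_*$, $A_e=I$, and $\chi_e=0$.

**Lemma 2.** *Given a linear system and a finite set $C\subset\mathbb R\setminus\{0\}$, there are maps $\sigma,\tau:Q\times\mathbb R^3\to\mathbb R^3$ with the following properties. They are rational and linear in the second argument, and they are injective and nonzero on $X$. For every $\gamma\in C$, the map $(s,t)\mapsto s+\gamma t$ is injective on*
$$\Gamma=\bigcup_e\Gamma_e,\qquad \Gamma_{(q,q')}=\{(\sigma(q,p),\tau(q',A_{(q,q')}p)):p\in P_{(q,q')}\}.$$

*Proof.* Put
$$\sigma(q,p)=(\delta p_1+\xi_qp_3,\ \delta p_2,\ p_3),\qquad \tau(q,p)=\kappa\,(\delta p_1+\zeta_qp_3,\ \delta p_2,\ p_3),$$
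with rational parameters chosen in the order $\kappa$, then $\xi_q$ and $\zeta_q$, then $\delta$.

Take $\kappa>0$ so small that every $I+\gamma\kappa A_e$ is invertible. In particular, $1+\gamma\kappa c_e\ne0$. For $e=(q,q')$, let $\Lambda_ep=\sigma(q,p)+\gamma\tau(q',A_ep)$. If $\Lambda_ep=0$, the third coordinate gives $p_3=0$. Then $\Lambda_ep=\delta(I+\gamma\kappa A_e)p$, so $p=0$. Thus $\Lambda_e$ is injective for any $\delta>0$.

For $p\in P_e\setminus\{0\}$, the ratio of the first to the third coordinate of $\Lambda_ep$ is
$$\frac{\xi_q+\gamma\kappa c_e\zeta_{q'}}{1+\gamma\kappa c_e}+O(\delta),$$
uniformly in $p$. Distinct pairs $(q,q')$ give distinct linear forms in $(\xi,\zeta)$. Choose $(\xi,\zeta)$ so that these forms take distinct values for each $\gamma$, the $\xi_q$ are distinct, and the $\zeta_q$ are distinct.

For small $\delta$, the sets $\Lambda_eP_e$ then meet only at the origin. The same ratio shows that $\sigma$ and $\tau$ are injective on $X$. ∎

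The pieces $\Gamma_e$ meet at most at the origin. Hence the function $\phi$ that equals $\chi_e$ on $\Gamma_e$ is well defined and locally constant on $\Gamma$.

**Lemma 3.** *(a) If the system is transient, the functions $g_1(s)+g_2(t)$, with $g_1,g_2$ continuous, are dense in $\mathcal C(\Gamma,\mathbb R)$.*

*(b) Suppose that $|\phi-g_1(s)-g_2(t)|\le\eta$ on $\Gamma$. If an orbit goes from $z$ to $z'$ in $l$ steps, and its labels have sum $S$, then $|g_1(\sigma z)-g_1(\sigma z')-S|\le2l\eta$.*

*Proof.* The set $\Gamma\setminus\{0\}$ is the disjoint union of $\{(\sigma z,\tau z):z\in X\}$ and $\{(\sigma z,\tau Tz):z\in\operatorname{dom}T\}$.

(a) Let $\mu$ be a signed measure on $\Gamma$ that annihilates all the sums. Both of its marginals vanish. Its restrictions to the two sets above correspond to measures $\nu_0$ and $\nu$ on $X$, with $\nu$ concentrated on $\operatorname{dom}T$. The marginal conditions give
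$$\nu_0+\nu=0,\qquad \nu_0+T_*\nu=0 .$$
So $\nu=T_*\nu$, and therefore $|\nu|\le T_*|\nu|$. The two sides have the same total mass, so $|\nu|$ is invariant. In particular, $|\nu|$-almost every orbit is infinite.

By invariance and dominated convergence,
$$\int p_3\,d|\nu|=\int p_3\circ T^l\,d|\nu|\longrightarrow0 .$$
The height is positive on $X$, so $\nu=\nu_0=0$. Thus $\mu$ is concentrated at the origin, and it vanishes because it annihilates the constants. The Hahn–Banach theorem gives the density.

(b) Subtract the hypothesis at $(\sigma Tz,\tau Tz)$ from the hypothesis at $(\sigma z,\tau Tz)$. This gives the claim for one step, and summing along the orbit gives the rest. ∎

The next lemma transfers these facts to any algebra of order at least two. Put $D=2^r(n+1)$.

**Lemma 4.** *Consider a linear system, and let $N\ge3$, or $N\ge2$ if the base is $P^1$. There are a polyhedron $K\subset\mathbb H^N$, a locally constant function $f:K\to\mathbb H$, and a map $\sigma$ as in Lemma 2 with the following properties.*

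*(a) If the system is transient, $K$ is universal.*

*(b) If an $\mathbb H$MLP with $M$ neurons is within $\epsilon$ of $f$ on $K$, there is a real network $g$ on $\mathbb R^3$, with the same $\psi$ and at most $DM$ neurons, such that*
$$|g(\sigma z)-g(\sigma z')-S|\le Dl\epsilon \tag{2}$$
*for every orbit that goes from $z$ to $z'$ in $l$ steps with label sum $S$.*

*If the table is rational, $K$ is rational and can be computed from the system.*

*Proof.* Fix a minimal blind set $W=\{w_1,\dots,w_r\}$. By minimality, no two of its vectors are parallel. If the table is rational, we may take the $w_a$ rational, since only their membership in the rational subspaces $Z_j$ matters.

Whenever $w_1,w_2\notin Z_j$ and $w_2-\gamma w_1\in Z_j$, the number $\gamma$ is unique and nonzero. Let $C$ be the set of these numbers, and take $\Gamma$ from Lemma 2. For $(s,t)\in\Gamma$ and $\omega=(\omega_3,\dots,\omega_r)\in\{0,1\}^{r-2}$, define
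$$\Phi(s,t,\omega)=\Big(s_1w_1+t_1w_2+\sum_{a=3}^r\omega_aR^aw_a,\ \ s_2w_1+t_2w_2,\ \ s_3w_1+t_3w_2,\ \ 0,\dots,0\Big).$$
Let $K$ be the image of $\Phi$. If the base is $P^1$, the third entry is constant. It can then be absorbed into the biases and deleted, which covers $N=2$.

Attach the variables $s,t,\omega_3,\dots,\omega_r$ to $w_1,\dots,w_r$, in this order. We claim that, for a large integer $R$,

> $(\ast)$ $\pi_j\circ\Phi$ is independent of the variables attached to $W\cap Z_j$, and it determines all the other variables.

The first part is clear. For the second, suppose that two points have the same image under $\pi_j\circ\Phi$ and differ in some $\omega_a$ with $w_a\notin Z_j$. Take the largest such $a$. Modulo $Z_j$, the term $R^aw_a$ dominates the rest of the difference, which is $O(R^{a-1})$. This is a contradiction, so these $\omega_a$ are determined.

Consequently, each $s_kw_1+t_kw_2$ is determined modulo $Z_j$. If exactly one of $w_1,w_2$ lies outside $Z_j$, we recover its variable. If both lie outside, we recover either $(s,t)$ or $s+\gamma t$ with $\gamma\in C$, and the latter determines $(s,t)\in\Gamma$. This proves $(\ast)$. The same argument with the zero subspace in place of $Z_j$ shows that $\Phi$ is injective, so it is a homeomorphism onto $K$. All the choices made here and in Lemma 2 are effective for a rational table.

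(a) Fix $a$, and let $G$ be a continuous real function of the variables other than the $a$th. If $Z_j\cap W\subseteq\{w_a\}$, then $G$ factors through $\pi_j$ by $(\ast)$, and it does so continuously by compactness. By minimality of $W$, the spaces $E_j$ with these indices span $\mathbb H$. Lemma 1 now shows that $Gv$ is a limit of networks for every $v\in\mathbb H$.

Every continuous real function on $K$ is a sum of terms $G_U(s,t)\prod_{a\in U}\omega_a$, with $U\subseteq\{3,\dots,r\}$. Each term with $U\ne\{3,\dots,r\}$ omits a variable. By Lemma 3(a), the remaining term is a limit of functions $(g_1(s)+g_2(t))\prod_a\omega_a$, and each of these is a sum of two functions that omit a variable. Hence $K$ is universal.

(b) Let $v$ be a unit vector orthogonal to $E(W)$. Put $f=\phi(s,t)\,v$ where $\omega=0$, and $f=0$ elsewhere. For a function $G:K\to\mathbb H$, set
$$\Delta G(s,t)=\sum_\omega(-1)^{\sum_a\omega_a}\big\langle G(\Phi(s,t,\omega)),v\big\rangle .$$
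Then $\Delta f=\phi$. Consider a term of (1) with index $j$.

- If $Z_j\cap W=\emptyset$, the term is orthogonal to $v$.
- If $w_a\in Z_j$ for some $a\ge3$, the term cancels in the alternating sum.
- Otherwise, $w_2$ or $w_1$ lies in $Z_j$. For each $\omega$, the term then contributes a real neuron in $s$ alone or in $t$ alone.

Thus $\Delta\mathcal N=g_1(s)+g_2(t)$, where $g_1$ is a real network with at most $2^{r-2}(n+1)M$ neurons. Moreover, $|\phi-\Delta\mathcal N|\le2^{r-2}\epsilon$. Lemma 3(b) gives (2) with $g=g_1$. ∎

### 5.2 From Turing machines to linear systems

A *stack machine* has finitely many states and two infinite stacks over an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$. For each state $q$ and pair of top symbols $a,a'$, it has at most one instruction. The instruction replaces $a,a'$ by finite words $V,V'$ and changes the state to $q'$. A Turing machine is a stack machine whose stacks hold the two halves of the tape.

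Let $b=2|\Sigma|+1$ and $\iota_a(x)=(2a-1+x)/b$. The intervals $I_a=\iota_a([0,1])$ are disjoint. For a word $V=a_1\cdots a_k$, put $\iota_V=\iota_{a_1}\circ\dots\circ\iota_{a_k}$. The stack $a_1a_2\cdots$ has the *code* $\sum_i(2a_i-1)b^{-i}$. An instruction acts on codes by the affine map
$$G=(\iota_V\circ\iota_a^{-1},\ \iota_{V'}\circ\iota_{a'}^{-1}):I_a\times I_{a'}\to[0,1]^2. \tag{3}$$
A number in $[0,1]$ that is not a code is uniquely of the form $\iota_V(x)$ with $x\in[0,1]$ outside all $I_a$. We decode it as the stack $V111\cdots$. With this convention, every application of a map (3) decodes to a step of the machine.

**The interpreter.** Fix a program $u$, and write $\mathcal M_m=\mathcal M(u,m)$ for $m\ge1$. We describe one stack machine that can run any $\mathcal M_m$.

The symbols $1,2$ stand for the bits $0,1$. The symbols $3,4$ stand for these bits marked $+1$, and $5,6$ stand for them marked $-1$. A *record* is a word, terminated by a special symbol $\#$, that encodes a triple $(m,q,\rho)$. Here $q$ is a state of $\mathcal M_m$ and $\rho\in\{-1,0,1\}$. Each triple has exactly one record.

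The first stack holds the cells to the left of the head. The second holds a record, then the scanned cell, then the cells to its right. The interpreter has a start state $q_{\rm in}$ and four *exit states* $q_{-1},q_0,q_1,q_{\rm halt}$, which have no instructions. From $q_{\rm in}$, it performs a *round*:

1. It reads the second stack down to the first $\#$. It checks that it has read a record, and that the next symbol on each stack is a bit, marked or not. If a check fails, it stops outside the exit states. If there is no $\#$, it reads forever.
2. If the scanned bit is marked, it replaces $\rho$ by the mark.
3. It computes $\mathcal M_m$. If that machine has no applicable instruction, it exits at $q_{\rm halt}$. Otherwise, it performs one step of $\mathcal M_m$, writing an unmarked bit, puts the updated record on top, and exits at $q_\rho$.

A stack machine can carry out any computation in scratch space pushed on top of its stacks, and then erase that space. The interpreter can therefore be built effectively from $u$, in such a way that a round depends only on the record and the two symbols checked in step 1. A round runs the algorithm of Theorem 3, but it never runs the program $u$ itself.

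**The linear system $\mathcal S_u$.** Its base is $P$. Its vertices are the states of the interpreter and a sink $q_\infty$. Its edges are as follows.

- Each instruction gives an edge with the cone $\{h(x,y,1):(x,y)\in I_a\times I_{a'},\ 0\le h\le1\}$ as its polytope. Its linear map is $h(x,y,1)\mapsto\frac h2(G(x,y),1)$.
- Each exit state has a loop with polytope $\{p\in P:p_3\le1/2\}$ and map $p\mapsto2p$.
- Each $q_\rho$ has an edge to $q_{\rm in}$ with polytope $P^1$, the identity map, and label $\rho$.
- The state $q_{\rm halt}$ has an edge to $q_\infty$ with polytope $P^1$ and map $p\mapsto(0,0,p_3)$.

All other labels are $0$.

The height acts as a clock. Start at $q_{\rm in}$ and height $1$, with the codes of a valid configuration. The orbit performs a round while halving the height, and then doubles the height back to $1$. It then returns to $q_{\rm in}$ with label $\rho$, or it ends at the point $z_\infty=(q_\infty,(0,0,1))$.

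For each $m$ there are only finitely many possible rounds. So this excursion takes at most $l_m$ steps, where $l_m$ is computable from $(u,m)$. We take $l_m$ strictly increasing in $m$.

**Lemma 5.** *Let $K$ be the polyhedron that Lemma 4 assigns to $\mathcal S_u$. Then $K$ is universal if and only if every $\mathcal M_m$ is mortal.*

*Proof.* Suppose that every $\mathcal M_m$ is mortal, and consider an infinite orbit. It cannot remain in a doubling loop, because the height is positive and at most $1$.

If the orbit passed from exit states to $q_{\rm in}$ infinitely often, it would decode to an infinite sequence of completed rounds with the same $m$. Erase the marks, and replace by $0$ any symbols that are not bits; such symbols are never scanned. The result would be an infinite run of $\mathcal M_m$, which is impossible.

Hence the orbit eventually uses only instruction edges, and its height tends to $0$. By Lemma 4(a), $K$ is universal.

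Now suppose that some $\mathcal M_m$ has an infinite run. Start it with $\rho=1$ and no marks. Then $k$ excursions have label sum $k$ and take at most $kl_m$ steps. If a network is within $\epsilon$ of $f$, then (2) gives
$$2\sup_X|g\circ\sigma|\ge k\,(1-Dl_m\epsilon)\qquad\text{for all }k .$$
The left side is finite, so $\epsilon\ge1/(Dl_m)$. Thus $K$ is not universal. ∎

### 5.3 Undecidability and arbitrarily slow approximation

We can now prove the two main results.

**Theorem 5.** *Fix a hypercomplex algebra with a rational table and $r(\mathbb H)\ge2$, an admissible activation function, and $N\ge2$. It is undecidable whether a given rational polyhedron in $\mathbb H^N$ is universal. For $N\ge3$, the problem is $\Pi^0_2$-complete.*

*Proof.* Let $N\ge3$. By Theorem 3 and Lemma 5, the polyhedron computed from $u$ is universal exactly when $u$ halts on all inputs. So the problem is $\Pi^0_2$-hard.

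For membership in $\Pi^0_2$, Lemma 1 allows us to take $\psi$ to be the ReLU. Universality then says that, for every rational polynomial map and every $k$, some network with rational parameters is within $1/k$ of that map on $K$. The last condition is decidable by Tarski's theorem.

For $N=2$, regard $\mathcal M(u,m)$ itself as a stack machine, and form a linear system with base $P^1$. Each instruction gives an edge with polytope $I_a\times I_{a'}\times\{1\}$, map $h(x,y,1)\mapsto h(G(x,y),1)$, and label $1$.

If the machine is mortal, this system has no infinite orbit, so $K$ is universal by Lemma 4(a). Otherwise, there are orbits of $2k$ steps with label sum $k$ for every $k$. As in Lemma 5, inequality (2) then forces $\epsilon\ge1/(2D)$. Thus a decision procedure would solve the halting problem. ∎

**Theorem 6.** *Let $\mathbb H$ be any hypercomplex algebra with $r(\mathbb H)\ge2$, let $N\ge3$, and let $F:\mathbb N\to\mathbb N$ be computable. There are a universal polyhedron $K\subset\mathbb H^N$ and a locally constant function $f:K\to\mathbb H$ with the following property. For all sufficiently large $k$, every $\mathbb H$MLP with split ReLU or split logistic activation that satisfies*
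$$|f(\mathbf x)-\mathcal N(\mathbf x)|\le 1/k\qquad\text{for all }\mathbf x\in K$$
*has more than $F(k)$ neurons. If the table is rational, $K$ can be taken rational.*

*Proof.* We may assume that $F$ is nondecreasing.

*Step 1: Mortal machines with long runs.* For any program $u$, let $Q_m$ be the state set of $\mathcal M_m$, and put
$$k_m=8Dl_m,\qquad d_m=2^{DF(k_{m+1})}+1,\qquad L_m=4d_m4^{d_m}|Q_m| .$$
These numbers are total computable functions of $(u,m)$. Whether $\mathcal M_m$ has a run of $L_m$ steps is a finite check. By the recursion theorem, there is a program $u$ that halts on $m$ exactly when $\mathcal M(u,m)$ has such a run. Fix this $u$.

If some $\mathcal M_m$ had no such run, it would be mortal. By Theorem 3, $u$ would halt on $m$, contrary to the choice of $u$. So every $\mathcal M_m$ has a run of $L_m$ steps. Therefore $u$ halts on all inputs, and every $\mathcal M_m$ is mortal.

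Take $K$ and $f$ from Lemma 4 applied to $\mathcal S_u$. By Lemma 5, $K$ is universal.

*Step 2: An accurate network must oscillate.* Let $k\ge k_1$, and choose $m$ with $k_m\le k<k_{m+1}$. Suppose that a network with $M$ neurons is within $1/k$ of $f$, and let $g$ be the real network in (2). Write $d=d_m$, and fix a run of $\mathcal M_m$ that halts after $L\ge L_m$ steps.

This run repeats no configuration. While the head remains at distance less than $d$ from its starting cell, fewer than $d4^d|Q_m|\le L/4$ configurations are available. So, on one side of the starting cell, each of the first $d$ cells is scanned by time $L/4$.

For $1\le i\le d$, let $z_i^\pm\in X$ encode the initial configuration of the run, at $q_{\rm in}$ and height $1$, with $\rho=0$ and with the $i$th of these cells marked $\pm1$. No other cell is marked. Marks do not affect the run. The orbit of $z_i^\pm$ therefore reaches $z_\infty$ in at most $(L+1)l_m\le2Ll_m$ steps.

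Each simulated step from the first scan of the marked cell onward contributes the label $\pm1$, and all other labels are $0$. Hence $\pm S\ge3L/4$. The right side of (2) is at most $2DLl_m/k_m=L/4$. Consequently,
$$g(\sigma z_i^+)>g(\sigma z_\infty)>g(\sigma z_i^-),\qquad i=1,\dots,d .$$

The marks change the code of only one stack. The mark $+1$ increases it by $4b^{-i-i_0}$, and the mark $-1$ increases it by $8b^{-i-i_0}$, for a fixed offset $i_0$. Since $b>2$, the points
$$\sigma z_1^-,\ \sigma z_1^+,\ \sigma z_2^-,\ \sigma z_2^+,\ \dots,\ \sigma z_d^-,\ \sigma z_d^+$$
lie on a line in this order. So $g-g(\sigma z_\infty)$ alternates in sign at $2d$ points of a line.

*Step 3: Counting sign changes.* On a line, a constant plus $M'$ ReLU neurons has at most $M'+1$ affine pieces. It therefore alternates in sign at no more than $M'+2$ points.

For $M'$ logistic neurons, clearing the positive denominators gives a real exponential sum with at most $2^{M'}$ terms. Unless it vanishes identically, such a sum has fewer than $2^{M'}$ real zeros. So the function alternates at no more than $2^{M'}$ points.

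In both cases, $2d\le2^{M'+1}$ with $M'\le DM$. Thus $2^{DM}\ge d>2^{DF(k_{m+1})}$, and $M>F(k_{m+1})\ge F(k)$. ∎

## 6 Concluding Remarks

The theorem of Vital, Vieira, and Valle covers non-degenerate algebras. For networks with one hidden layer and an admissible split activation, the order of degeneracy tells how much further one can go. The results have the following consequences.

1. Non-degeneracy can be weakened to $r(\mathbb H)=0$, and no further, if the conclusion is to hold on all compact sets.
2. For $r(\mathbb H)=1$, the theorem survives exactly on the compact sets that pass a test on pairs of points. This case includes the dual numbers, the dual quaternions, and the degenerate Clifford algebras in their usual bases.
3. For $r(\mathbb H)\ge2$, a rational table, and at least three inputs, neither the universal nor the non-universal rational polyhedra can be enumerated by an algorithm. Any effectively verifiable sufficient condition must therefore miss some universal sets. Even on a universal polyhedron, the width may grow faster than any prescribed computable function of the accuracy. By Examples 2 and 4, three is the smallest dimension in which this happens.

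The results refer to a fixed basis, as does non-degeneracy itself, and the polyhedra we construct are disconnected and have dimension at most three. We leave open whether Theorem 5 holds with one input, and whether $\Pi^0_2$-completeness and Theorem 6 hold with fewer than three inputs.
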